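# Who Has to Talk? One-Bit Proofs and Asymmetric Communication for Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover can convince a verifier holding about $\sqrt N$ samples that a distribution $D$ over $[N]$ has high entropy, large support, or any other label-invariant property. Herman recently showed that this costs about $N\|D\|_2^2$ bits of communication. His lower bound counts both directions together, and in his protocol each party sends that many bits. We ask which party actually has to send them.

We show that **the prover needs to send only one bit**. Every label-invariant property has a two-message proof with a one-bit answer, in which the sample complexities and the verifier's message are optimal up to a factor $N^{o(1)}$. For entropy, support size and distance from uniform the factor is polylogarithmic. These proofs are honest-verifier statistical zero-knowledge.

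We then determine the full tradeoff. If the verifier draws $s\ge\sqrt N$ samples and the prover sends $1\le b\le N^2/s^2$ bits, then, up to polylogarithmic factors in each resource, the verifier's worst-case communication is
$$\min\left\{\frac Ns,\ \frac{N^2}{s^2b}\right\}.$$
The prover's cost is therefore discontinuous. Once the verifier's budget falls slightly below $N/s$, it jumps from a single bit to more than $N/s$ bits.

## 1 Introduction

Suppose a data analyst asserts that an unknown distribution has high entropy, and we hold far too few samples to check. We can settle the matter by questioning the analyst, but the conversation has to be long. Is that because our questions must be long, or because the answers must be? Could a single yes-or-no answer be convincing? If we can only afford a short question, how much more must the analyst say?

These questions belong to the study of interactive proofs for distribution properties, initiated by Chiesa and Gur [CG18]. Herman and Rothblum [HR22, HR23] showed that label-invariant properties can be verified with $\widetilde O(\sqrt N)$ samples and bits. Herman [Her26] reduced the communication to $\widetilde O(N\|D\|_2^2)$ and proved a matching lower bound on the total number of bits exchanged. In [HR23, Her26] the verifier sends a list of labels and the prover returns a probability for each, so the two directions cost the same. We show that this symmetry is not inherent in the problem.

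### 1.1 Our Results

**The model.** Both parties have sample access to a distribution $D$ over $[N]$. A tolerant proof system for a property $\mathcal P$ has parameters $\delta_c<\delta_f$, and we write $\sigma=\delta_f-\delta_c$.

- Its *completeness* is the least probability with which the honest prover is accepted when $\delta_{\rm TV}(D,\mathcal P)\le\delta_c$.
- Its *soundness error* is the largest probability with which any prover is accepted when $\delta_{\rm TV}(D,\mathcal P)\ge\delta_f$.

The verifier has secret coins, and the transcript determines who speaks next. We count samples and bits, but not running time. Throughout, $N$ is large and $\sqrt N\le s\le N$. With $o(\sqrt N)$ samples even uniformity cannot be verified [CG18]. Bounds involving $\|D\|_2$ hold with probability $1-o(1)$, and all other resource bounds hold always.

**Theorem 1.1 (One-bit proofs).** *Fix constants $\delta_c<\delta_f$. Every label-invariant property has a two-message proof system with completeness $1-o(1)$ and soundness error $1/2+o(1)$, in which:*

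- *the verifier draws $s\cdot N^{o(1)}$ samples and sends $\min\{N\|D\|_2^2,\,N/s\}\cdot N^{o(1)}$ bits;*
- *the honest prover draws $N\cdot N^{o(1)}$ samples and sends **one bit**.*

*The factors $N^{o(1)}$ become $\mathrm{polylog}\,N$ for checking, to constant additive error, a claimed value of the Shannon entropy, the distance from uniform, or the support size divided by $N$. For support size we assume that nonzero probabilities are at least $1/(2N)$.*

Two copies run in parallel give soundness error $1/4+o(1)$ with a two-bit answer.

Next we show what happens when the verifier sends less. Call $D$ *flat* if $D(x)\ge(1-\ln^{-2}N)/N$ for every $x$. Call it *sparse* if its support has size at most $0.51N$ and its nonzero probabilities are at least $1/N$. The two families differ by a constant in each of the three quantities above.

**Theorem 1.2 (Asymmetric lower bound).** *Suppose a proof system accepts flat distributions and rejects sparse ones, with completeness exceeding soundness error by at least $1/4$. If the verifier draws $s$ samples and sends $a\ge1$ bits, and the prover sends $b\ge1$ bits, then*
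$$a=\widetilde\Omega\left(\min\left\{\frac Ns,\ \frac{N^2}{s^2b}\right\}\right).$$
*This holds for any number of rounds, even with free shared randomness.*

**Theorem 1.3 (Matching protocols).** *For every label-invariant property and every $1\le b\le N^2/s^2$ there is a four-message proof system with both errors $o(1)$ and the following costs, up to factors $\mathrm{poly}(\log N,1/\sigma)$. The verifier draws $s$ samples and sends*
$$\min\left\{N\|D\|_2^2,\ \frac Ns,\ \frac{N^2}{s^2b}\right\}$$
*bits. The honest prover draws $N$ samples and sends $b$ bits. For $b=1$, two messages suffice.*

**A jump in the prover's cost.** Consider verifying entropy with $\widetilde O(\sqrt N)$ samples. A question of $\widetilde O(\sqrt N)$ bits can be answered by one bit. Questions totalling $N^{0.49}$ bits require answers totalling $\widetilde\Omega(N^{0.51})$ bits. Thus, after its first bit, the prover's next $\sqrt N$ bits save the verifier essentially nothing.

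**Zero knowledge.** In Theorem 1.1 the verifier encrypts a random bit and asks for it back. The bit can be decrypted if $D$ has the property. If $D$ is far from the property, the bit is statistically hidden even from someone who knows $D$ exactly. A simulator can run the verifier and append the encrypted bit as the answer, so the proof is honest-verifier statistical zero-knowledge, with simulation error $o(1)$. Canonne et al. [CPS+26] defined this notion for distributions and achieved it for claims of *farness*. They pointed out that the known protocols for label-invariant properties reveal the whole histogram.

**Comparison to [Her26].** Theorem 1.1 reduces the prover's communication from as much as $\sqrt N$ bits to one. Herman's lower bound concerns $a+b$ and applies for $s=o(N^{2/3})$, whereas Theorem 1.2 separates $a$ from $b$ for every $s$. On the other hand, our logarithmic factors and dependence on $\sigma$ are worse than his, and our one-bit prover decodes by exhaustive search.

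**More related works.** Provers that send few bits were studied for languages in [GH98, GVW02]. The generic compression of $\ell$-bit answers to one bit [GVW02, HL26] requires soundness error $O(2^{-\ell/2})$, which the protocols of [HR23, Her26] do not provide. Proofs that two distributions are far apart appear in [GHR25, CPS+26]. Asymmetric communication complexity was developed in [MNSW98, Pat11], and two-party distribution testing without a prover in [AMN19]. Section 2 credits the techniques we borrow.

## 2 Technical Overview

### 2.1 Telling Collisions from Uniform Labels

As in [Her26], the verifier hides labels that collided in its sample among other labels. We use them in a different test. Fix a threshold $q$. The verifier colors a label $x$ *red* with probability proportional to $D(x)^2/q$, using collisions, and *blue* with probability proportional to $q$. It sends the colored labels, and the prover guesses the colors.

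The best strategy makes a number of mistakes proportional to
$$M(q)=\sum_x\min\{q,\ D(x)^2/q\}.$$
A prover can therefore overstate $M(q)$ but cannot understate it. However, $\int_0^\infty M(q)\,dq/q=2$ for *every* distribution. Overstating $M$ at one threshold thus requires understating it at another. Since $M$ determines $D$ up to relabeling, this game verifies every label-invariant property.

The honest prover makes only polylogarithmically many mistakes, and the verifier knows the true colors. So the guesses can be conveyed by a short syndrome, as in secure sketches [DORS08]. To shorten the verifier's message instead, we play inside a random $N/s^2$ fraction of the domain, where the prover first lists the heavier labels. This gives Theorem 1.3.

### 2.2 From the Game to One Bit

We ask only about the parity of all the colors. Its mean squared bias is a product over labels, so its logarithm is a sum over labels. A contour integral shows that, by mixing thresholds, this sum can be made to encode any smoothed statistic of $\ln D(x)$. Hashing then yields a *lock*: a message that reveals a secret if the statistic is below a chosen value and hides it if the statistic is above. Secret sharing [LVW18] combines such locks into one for an arbitrary property.

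Taking parities follows Sahai and Vadhan [SV03]. The hashing step is that of Holenstein and Renner [HoR05], with the noise trick of [BDRV19]. Synthesizing a statistic from a smooth kernel is similar in spirit to Hu and Liu's polarization of statistical distance [HL26].

### 2.3 The Lower Bound

Following [Her26], Alice simulates the verifier, Bob simulates the honest prover for a flat distribution, and heavy labels mask a surplus of collisions among light ones. For large $s$ Alice could notice this surplus alone. We cancel it by moment matching, as in [VV10, WY16]. To hide the cancellation from a talkative Bob, we replace Herman's single heavy level by a ladder of levels reaching up to probability about $1/s$.

We interpolate between the two cases and bound the derivative of the acceptance probability one rung at a time. The step from the light level to the ladder behaves like lopsided disjointness. For it we adapt the information-complexity argument of [BJKS04], in the form that is linear in the advantage [BM13, GW16]. Steps within the ladder behave like detecting a weak correlation (compare [HLPS19]).

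## 3 Preliminaries

Entropy and information are measured in nats, and $u_+=\max\{u,0\}$.

### 3.1 One-Sided Bounds Determine the Histogram

For $0<h\le1/8$ and $j\in\mathbb Z$, let $q_j=e^{jh}$ and
$$M_j(D)=\sum_x\min\{q_j,D(x)^2/q_j\}=\mathbb E_{x\sim D}\,e^{-|\ln D(x)-jh|}.$$
Note that
$$M_j(D)\le\min\{1,\ Nq_j,\ 1/q_j\}.\tag{1}$$

**Claim 3.1.** *Every $D$ satisfies $\sum_jM_j(D)\le3/h$. For all $D$ and $Q$, some relabeling $Q'$ of $Q$ satisfies*
$$\delta_{\rm TV}(D,Q')\le2h+\sum_j\big(M_j(D)-M_j(Q)\big)_+.$$

*Proof.* For $v\in[0,h]$ we have $\sum_je^{-|v-jh|}=\cosh(h/2-v)/\sinh(h/2)$. Hence $\sum_jM_j(D)$ lies between $1/\sinh(h/2)$ and $\coth(h/2)\le3/h$. This interval has length $\tanh(h/4)\le h/4$. With $e_j=M_j(D)-M_j(Q)$, it follows that
$$\sum_j|e_j|\le2\sum_j(e_j)_++h/4.$$

Let $n_D(u)=|\{x:D(x)>u\}|$. If $Q'$ is sorted in the same order as $D$, then $\|D-Q'\|_1=\int_0^\infty|n_D-n_Q|$. Define a step function $\bar n_D$ whose value on $[q_j,q_{j+1})$ is
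$$\frac{q_{j+1}M_{j+1}(D)-q_jM_j(D)}{q_{j+1}^2-q_j^2}=\frac{\int_{q_j}^{q_{j+1}}2u\,n_D(u)\,du}{q_{j+1}^2-q_j^2}.$$
This value lies between $n_D(q_{j+1})$ and $n_D(q_j)$. Therefore
$$\int|n_D-\bar n_D|\le\sum_j(e^h-1)\,q_j\big(n_D(q_j)-n_D(q_{j+1})\big)\le e^h-1,$$
and likewise for $Q$. Also
$$\int|\bar n_D-\bar n_Q|\le\sum_j\frac{q_{j+1}|e_{j+1}|+q_j|e_j|}{q_{j+1}+q_j}=\sum_j|e_j|.$$
The triangle inequality and $e^h-1+h/8\le2h$ finish the proof. ∎

### 3.2 Coloring Labels

Our protocols use parameters $S\ge s$ and $\eta\le\ln^{-2}N$ with $\eta^3S^2\ge2N$. If $S>N$, the verifier can afford to learn $D$ and decide alone, so assume $S\le N$. Put $m=\eta S$ and $\phi(u)=(1-e^{-mu})/m\le u$.

A *collision experiment* draws two independent samples, each of size $\mathrm{Poi}(m)$. A label *collides* if it occurs in both. Labels collide independently, and $x$ does so with probability $m^2\phi(D(x))^2$. The verifier rejects if a sample size exceeds $2m$. This has probability $e^{-\Omega(\sqrt N)}$, and we ignore it below.

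**Claim 3.2 (Preprocessing).** *From $O(S\eta^{-2}\log N)$ samples, the verifier can compute a partition $[N]=H\cup L$, numbers $(p_x)_{x\in H}$, and a number $\rho\ge1/N$ with the following guarantee. Define $p_x=\phi(D(x))$ for $x\in L$. With probability $1-o(1)$,*
$$e^{-\eta}D(x)\le p_x\le e^{\eta}D(x)\ \text{ for all }x,\qquad \sum_{x\in L}p_x^2\le\rho\le5\min\{\|D\|_2^2,1/S\}.$$

*Proof.* Let $H$ contain the labels of empirical frequency at least $1/(2S)$, and let $p_x$ be that frequency. Chernoff bounds give the stated accuracy on $H$, and $D(x)\le1/S$ on $L$. The accuracy on $L$ then follows from $mD(x)\le\eta$.

Let $Z$ count the labels of $L$ that collide in a fresh experiment. Then $\operatorname{Var}Z\le\mathbb EZ=m^2\sum_Lp_x^2$. By Chebyshev's inequality, $|Z-\mathbb EZ|\le(\mathbb EZ+m^2/N)/2$ except with probability $N/m^2=o(1)$. So $\rho=2Z/m^2+1/N$ lies between $\sum_Lp_x^2$ and $3\sum_Lp_x^2+2/N$. ∎

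The verifier rejects if $\rho>5/S$. In analyzing the protocols, we fix a successful outcome of the preprocessing.

**Claim 3.3 (The procedure $\mathsf{Color}(q,w)$).** *Let $\eta/N\le q\le\rho/\eta$ and $0\le w\le\eta^3S^2/(2N)$. With one collision experiment, the verifier can independently make each $x\in L$ red with probability $wp_x^2/q$, blue with probability $wq$, and otherwise uncolored.*

*Proof.* Both $wq$ and $w/(qm^2)$ are at most $1/2$. Draw independent uniform $\xi_x\in[0,1]$. Color $x$ blue if $\xi_x<wq$. Color it red if it collides and $\xi_x>1-w/(qm^2)$. ∎

Sets of labels are always sent in sorted order. Conditional on the set of colored labels, the colors are independent. Writing red as $+1$ and blue as $-1$, the color of $x$ then has mean
$$\frac{p_x^2-q^2}{p_x^2+q^2}.\tag{2}$$

### 3.3 Secret Sharing

**Theorem 3.4 (Non-monotone secret sharing, [LVW18]).** *For every $F:\{0,1\}^r\to\{0,1\}$ there is a randomized map from a bit $z$ to shares $(z_{i,0},z_{i,1})_{i\in[r]}$, each of length $2^{O(\sqrt r\log r)}$, such that the following holds for every $u\in\{0,1\}^r$. If $F(u)=1$, then $u$ and $(z_{i,u_i})_i$ determine $z$. If $F(u)=0$, the distribution of $(z_{i,u_i})_i$ does not depend on $z$.*

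## 4 Proofs with a One-Bit Prover

Fix a constant $\kappa>0$. For measurable $g_0:\mathbb R\to[-1,1]$, let $g(v)=\mathbb E\,g_0(v+\kappa Z)$, where $Z$ is a standard normal variable. The *smoothed statistic* of $g_0$ is
$$G(D)=\mathbb E_{x\sim D}\,g(\ln D(x)).$$

**Proposition 4.1 (Locks).** *Let $T\ge\ln N$, $\eta=T^{-3}$ and $S=sT^5$. For every smoothed statistic $G$ and real $y$, the verifier can turn a bit $z$ into a message $\mathsf{Lock}(z)$ of expected length $N\rho\cdot\mathrm{poly}(T)$, using $s\cdot\mathrm{poly}(T)$ fresh samples, such that:*

- ***Open case.** If $G(D)\le y-1/T$, a prover with $N\cdot\mathrm{poly}(T)$ samples recovers $z$ with probability at least $1-1/T$.*
- ***Closed case.** If $G(D)\ge y+1/T$, then $\delta_{\rm TV}(\mathsf{Lock}(0),\mathsf{Lock}(1))\le1/T$.*

We first derive the theorem from the proposition.

### 4.1 Proof of Theorem 1.1

To lock $z$ under an *interval* $[y,y']$, split it at random as $z=z'\oplus z''$. Lock $z'$ using $(G,y')$ and $z''$ using $(-G,-y)$. Suppose $G(D)$ is at distance at least $1/T$ from both endpoints. If it is inside the interval, both locks are open. If it is outside, one lock is closed, and replacing the content of that lock by $0$ makes the pair independent of $z$.

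In both constructions below, the verifier picks a uniform bit $z$, sends locks, and accepts if the answer is $z$. If its message would exceed $T$ times the bound on its expected length, it rejects instead. This costs at most $1/T$ in completeness and cannot harm soundness.

**The three quantities.** Each is $\mathbb E_{x\sim D}\,\gamma(\ln D(x))$ for a 2-Lipschitz function $\gamma$ bounded by $2\ln N$:

- for distance from uniform, $\gamma(v)=(1-e^{-v}/N)_+$;
- for normalized support size, $\gamma(v)=\min\{2,e^{-v}/N\}$;
- for entropy, up to an error of $1/N$, $\gamma(v)=\min\{|v|,2\ln N\}$.

Suppose a claimed value $y$ should be accepted if it is within $\sigma$ of the truth, and rejected if it is off by $2\sigma$. Take $g_0=\gamma/(2\ln N)$, $\kappa=\sigma/10$ and $T=\ln^2N$. Smoothing changes $\gamma$ by at most $\sigma/5$. It therefore suffices to lock $z$ under the interval with endpoints $(y\pm1.5\sigma)/(2\ln N)$.

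**General properties.** Let $h=\sigma/8$ and $\kappa=h^2/12$. Let $G_j$ be the smoothed statistic of $e^{-|v-jh|}$. For every distribution,
$$|G_j-M_j|\le\mathbb E\big[e^{\kappa|Z|}-1\big]M_j\le2\kappa M_j,$$
so $\sum_j|G_j-M_j|\le h/2$.

Let $\mathcal J=\{j:N^{-2}\le q_j\le N\}$, a set of size $O(\log N)$, and let $\xi=1/\lceil\ln^2N\rceil$. By (1), the $M_j$ with $j\notin\mathcal J$ sum to $O(1/N)$. Claim 3.1 now gives:

$(\ast)$ If $|G_j(D)-G_j(Q)|\le\xi$ for all $j\in\mathcal J$, then $D$ is within $3h+o(1)<\sigma$ of a relabeling of $Q$.

The verifier partitions the real line into cells of length $\xi$. It shifts the partition by a uniformly random multiple of $1/T$ in $[0,\xi)$ and includes the shift in its message. Each cell meeting $[0,1]$ gets a name of $O(\log\log N)$ bits.

For a distribution $Q$, let $u(Q)\in\{0,1\}^r$ list the names of the cells containing $G_j(Q)$, for $j\in\mathcal J$. Thus $r=O(\log N\log\log N)$. Set $F(u)=1$ exactly when $u=u(Q)$ for some $Q$ with $\delta_{\rm TV}(Q,\mathcal P)\le\delta_c$.

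The verifier shares $z$ according to Theorem 3.4. For every $j\in\mathcal J$ and every named cell, the name selects one share for each position in the $j$-th block of $u$. The verifier locks these shares, bit by bit, under that cell for $G_j$. This uses $K=2^{O(\sqrt r\log r)}=N^{o(1)}$ locks. Take $T=K\xi^{-2}$. With probability $1-O(|\mathcal J|/(\xi T))=1-o(1)$, no $G_j(D)$ is within $1/T$ of a cell boundary. Fix such a shift.

*Completeness.* Here $F(u(D))=1$. Each $G_j$ is 2-Lipschitz in $\ell_1$ distance, because $|g|,|g'|\le1$. So the prover can compute $u(D)$, with probability $1-o(1)$, from an empirical distribution of $N\cdot\mathrm{poly}(T)$ samples. It opens the locks of the true cells, failing with probability at most $K/T=o(1)$, and reconstructs $z$.

*Soundness.* Here $F(u(D))=0$, by $(\ast)$ and label invariance. Replace the content of every closed lock by $0$. The locks are independent given their contents, so this changes the message by at most $K/T$ in total variation. The new message is a randomized function of the shares selected by $u(D)$, and is therefore independent of $z$. ∎

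### 4.2 Proving Proposition 4.1

Let $B=e^{\pi^2/(8\kappa^2)}$, a constant, and let $f=1+g/B$, which takes values in $(0,2)$.

**Claim 4.2.** *There is a function $\omega:\mathbb R\to[0,1]$ with $f(v)=\int2\,\omega(\theta)\operatorname{sech}(v-\theta)\,d\theta$.*

*Proof.* The Gaussian convolution formula extends $g$ to an entire function, with $|g|\le B$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$. Integrate $g(\zeta)/\sinh(\zeta-v)$ around this strip. The only pole is at $v$, and $\sinh(t\pm\mathrm i\pi/2)=\pm\mathrm i\cosh t$. Hence
$$g(v)=\frac1\pi\int\operatorname{Re}g(\theta+\mathrm i\pi/2)\,\operatorname{sech}(v-\theta)\,d\theta.$$
Since $\int\operatorname{sech}=\pi$, we may take $\omega(\theta)=\big(1+\operatorname{Re}g(\theta+\mathrm i\pi/2)/B\big)/(2\pi)$. ∎

Let $\Lambda_H=\sum_{x\in H}p_xf(\ln p_x)$, and define $\Lambda_L$ in the same way, omitting labels with $p_x=0$. The verifier knows $\Lambda_H\in[0,3]$. Put
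$$\psi(u)=\exp(\Lambda_H-1-u/B).$$
Since $\ln\operatorname{sech}$ is 1-Lipschitz, so is $\ln f$. Claim 3.2 therefore gives
$$\Lambda_H+\Lambda_L=1+G(D)/B+O(\eta).\tag{3}$$

**Claim 4.3 (A parity whose bias encodes $G$).** *Using $s\cdot\mathrm{poly}(T)$ samples, the verifier can generate a message $Y$ of expected length $N\rho\cdot\mathrm{poly}(T)$ and a sign $\chi$, such that $\beta(Y)=\mathbb E[\chi\mid Y]$ satisfies*
$$\mathbb E\,\beta(Y)^2=\psi(G(D))+O(\eta).$$
*A prover with $m'$ samples can compute an estimate $\hat\beta(Y)\in[-1,1]$ with*
$$\mathbb E|\hat\beta-\beta|\le O(T)\left(\sqrt{N/m'}+N/(\eta m')\right).$$

*Proof.* For $\ell\in\mathbb Z$, let $t_\ell=e^{\ell\eta}$ and $w_\ell=\int_{\ell\eta}^{(\ell+1)\eta}\omega\le\eta$. Call $\ell$ *active* if $\eta/N\le t_\ell\le\rho/\eta$. There are $O(T/\eta)$ active indices, and their weights sum to $O(T)$.

Run $\mathsf{Color}(t_\ell,w_\ell)$ independently for each active $\ell$. Let $Y$ be the list of colored sets, and let $\chi$ be the product of all the colors. The expected number of labels in $Y$ is at most
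$$\sum_{\ell\text{ active}}w_\ell(Nt_\ell+\rho/t_\ell)=O(TN\rho/\eta).$$

The bias $\beta(Y)$ is the product of the means (2) over all colored labels. In run $\ell$, label $x$ is colored with probability $w_\ell(p_x^2+t_\ell^2)/t_\ell$. By independence,
$$\mathbb E\beta^2=\prod_{\ell\text{ active}}\ \prod_{x\in L}(1-c_{\ell,x}),\qquad c_{\ell,x}=\frac{4w_\ell\,p_x^2\,t_\ell}{p_x^2+t_\ell^2}=2w_\ell\,p_x\operatorname{sech}(\ln p_x-\ell\eta).$$

By Claim 4.2, the sum of $c_{\ell,x}$ over all $\ell\in\mathbb Z$ and $x\in L$ is within a factor $e^{\eta}$ of $\Lambda_L$. For each $\ell$ we have $\sum_xc_{\ell,x}\le4\eta\min\{Nt_\ell,\rho/t_\ell\}$. Summing two geometric series, the inactive indices contribute $O(\eta)$. Every $c_{\ell,x}$ is at most $2\eta$, so $\mathbb E\beta^2=e^{-\Lambda_L}+O(\eta)$. Now apply (3).

The prover forms an empirical distribution $\hat D$ and uses $\hat p_x=\phi(\hat D(x))$ in (2). Let $e_x=|\hat p_x-p_x|$ for $x\in L$. A product of numbers in $[-1,1]$ changes by at most the sum of the changes in its factors. The expected contribution of the pair $(\ell,x)$ to this sum is
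$$\frac{2w_\ell t_\ell\,|\hat p_x^2-p_x^2|}{\hat p_x^2+t_\ell^2}\le\frac{2w_\ell t_\ell\,(2\hat p_xe_x+e_x^2)}{\hat p_x^2+t_\ell^2}\le2w_\ell\left(e_x+\frac{e_x^2}{t_\ell}\right).$$
As $\phi$ is 1-Lipschitz, $\mathbb E\sum_xe_x\le\sqrt{N/m'}$ and $\mathbb E\sum_xe_x^2\le1/m'$. Summing over active $\ell$, with $t_\ell\ge\eta/N$, gives the bound. ∎

The next claim is a form of the polarization arguments of [HoR05, BDRV19]. We include a proof for completeness.

**Claim 4.4.** *Let $0<\epsilon\le1/4$, $0\le v\le1/\epsilon$ and $n=\lceil\epsilon^{-5}\rceil$. From a bit $z$ and $n$ independent copies $(Y_i,\chi_i)$ of $(Y,\chi)$, one can form a message consisting of $Y_1,\dots,Y_n$ and $O(n^2)$ more bits, such that the following hold with error $e^{-\Omega(1/\epsilon)}$.*

- *If $\mathbb E\beta^2\ge v+\epsilon$, then $z$ can be recovered whenever $\sum_i|\hat\beta(Y_i)-\beta(Y_i)|\le1$.*
- *If $\mathbb E\beta^2\le v-\epsilon$, the messages for $z=0$ and $z=1$ are statistically close.*

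*Proof.* Multiply each $\chi_i$ by an independent sign of mean $\sqrt\epsilon$, obtaining $\chi_i'$. A sign of mean $\mu$ has entropy $\ln2-\sum_{j\ge1}\mu^{2j}/(2j(2j-1))$. So the conditional entropy $\mathcal H$ of $\chi_i'$ given $Y_i$ satisfies
$$\ln2-\tfrac\epsilon2\,\mathbb E\beta^2-\tfrac{\epsilon^2}4\ \le\ \mathcal H\ \le\ \ln2-\tfrac\epsilon2\,\mathbb E\beta^2.$$
Let $\mathcal H_0=\ln2-\epsilon v/2$ and $k=\lceil n\mathcal H_0/\ln2\rceil$. View $\chi'$ as an element of $\mathbb F_2^n$. The message consists of the $Y_i$, a uniformly random linear map $A:\mathbb F_2^n\to\mathbb F_2^{k+1}$, and the string $A\chi'\oplus(0^k,z)$.

Each term $-\ln\Pr[\chi_i'\mid Y_i]$ lies in $[0,\ln4]$. By Hoeffding's inequality, their sum is within $n\epsilon^2/8$ of $n\mathcal H$, except with probability $e^{-\Omega(1/\epsilon)}$.

In the first case, $\mathcal H\le\mathcal H_0-\epsilon^2/2$. So, outside this exception, $\chi'$ has conditional probability at least $2^{-k}e^{3n\epsilon^2/8}$. Using $\hat\beta$ in place of $\beta$ changes log-probabilities by at most $1$. The decoder lists all strings of estimated probability at least $2^{-k}e^{n\epsilon^2/8}$. This list contains $\chi'$, is independent of $A$, and has at most $2^ke^{-n\epsilon^2/8}$ members. The first $k$ bits of $A\chi'$ single out $\chi'$ except with probability $e^{-n\epsilon^2/8}$, and the last bit then reveals $z$.

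In the second case, $\mathcal H\ge\mathcal H_0+\epsilon^2/4$. So, outside the exception, $\chi'$ has conditional probability at most $2^{1-k}e^{-n\epsilon^2/8}$. By the leftover hash lemma, $A\chi'$ is $e^{-\Omega(1/\epsilon)}$-close to uniform given $A$ and the $Y_i$. ∎

*Proof of Proposition 4.1.* If $|y|>1$, only one of the two cases can occur, and the verifier sends $z$ or nothing accordingly. Otherwise apply Claim 4.4 to the pair from Claim 4.3, with $v=\psi(y)$ and $\epsilon=T^{-2}$.

On $[-1,1]$ we have $\psi'\le-e^{-2}/B$. For large $N$, $e^{-2}/(BT)-O(\eta)\ge\epsilon$. Hence the open case gives $\mathbb E\beta^2\ge v+\epsilon$, and the closed case gives $\mathbb E\beta^2\le v-\epsilon$. For a suitable $m'=N\cdot\mathrm{poly}(T)$, Markov's inequality shows that the prover's estimates meet the condition of Claim 4.4 with probability at least $1-1/(2T)$. ∎

## 5 Proof of the Asymmetric Lower Bound

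### 5.1 How Fast Can Acceptance Change?

Let $P$ be a distribution on a countable set of pairs $(x,z)$. Draw $N$ independent pairs $(X_i,Z_i)$ from $P$, and give $X$ to Alice and $Z$ to Bob. Consider a protocol in which Alice sends at most $a$ bits, Bob sends at most $b$ bits, and the transcript determines the output. Define
$$\nabla(x,z)=\sum_{i=1}^N\Pr[\text{the protocol accepts when the $i$-th pair is replaced by }(x,z)].$$
Fix $x_0\ne x_1$ and $z_0\ne z_1$. Write $P_{ef}=P(x_e,z_f)$ and
$$\square=\nabla(x_1,z_1)-\nabla(x_1,z_0)-\nabla(x_0,z_1)+\nabla(x_0,z_0).$$

**Lemma 5.1.** *Suppose $P_{00},P_{01}\ge\beta$ and $P_{10}\ge\alpha$, where $0<\alpha\le\beta$.*

1. *Then $|\square|=O(a/\alpha+b/\beta)$.*
2. *If also $P_{11}\ge\alpha$, then $|\square|=O\big(a/\alpha+\sqrt{ab/(\alpha\beta)}\big)$.*

*Proof.* By averaging over all coins, we may assume the protocol is deterministic. Write $P$ as a mixture of point masses and the following components:

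- with weight $\alpha$: $X$ is uniform on $\{x_0,x_1\}$ and $Z=z_0$;
- with weight $\beta$: $X=x_0$ and $Z$ is uniform on $\{z_0,z_1\}$;
- in part 2 only, with weight $\alpha$: $X$ is uniform on $\{x_0,x_1\}$ and $Z=z_1$.

Let $W_i$ be the component of the $i$-th pair, and let $\Pi$ be the transcript. Given $W$, all $2N$ inputs are independent. Hence
$$\sum_iI(X_i;\Pi\mid W)\le I(X;\Pi\mid W,Z)\le a,\qquad\sum_iI(Z_i;\Pi\mid W)\le b.$$

Fix $i$ and $W_{-i}$. By the rectangle property, the transcript distribution when the $i$-th pair is $(x_e,z_f)$ factors as $p_er_f$. Here $p_0,p_1,r_0,r_1$ are nonnegative functions of the transcript. With sums over transcripts and $0/0=0$, set
$$A_f=\sum r_f\frac{(p_1-p_0)^2}{p_0+p_1},\qquad B=\sum p_0\frac{(r_1-r_0)^2}{r_0+r_1},\qquad C=\sum|p_1-p_0|\,|r_1-r_0|.$$
If a uniform bit selects one of two distributions $\mu,\mu'$, then a sample carries at least $\frac14\sum(\mu-\mu')^2/(\mu+\mu')$ information about the bit. This follows from the entropy series in Claim 4.4. Taking expectations over $W_{-i}$, we get
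$$\sum_i\mathbb EA_0\le\frac{4a}\alpha,\qquad\sum_i\mathbb EB\le\frac{4b}\beta,$$
and in part 2 also $\sum_i\mathbb E(A_0+A_1)\le4a/\alpha$. Since $|\square|\le\sum_i\mathbb EC$, it remains to bound $C$.

*Part 1.* The terms $(p_1-p_0)(r_1-r_0)$ sum to zero, so $C$ is twice the total size of the negative terms. Consider a negative term with $p_1<p_0$ and $r_1>r_0$.

If $r_1\ge2r_0$, its size is at most $p_0(r_1-r_0)$, which is at most three times the corresponding term of $B$. If $r_1<2r_0$, its square is at most six times the product of the corresponding terms of $A_0$ and $B$. In both cases its size is at most three times the sum of those two terms. The case $p_1>p_0$, $r_1<r_0$ is symmetric. Thus $C\le6(A_0+B)$.

*Part 2.* A transcript with $p_1\ge2p_0$ contributes at most $3(r_0+r_1)(p_1-p_0)^2/(p_0+p_1)$ to $C$. On the other transcripts $p_0+p_1\le3p_0$, and we apply Cauchy–Schwarz. This gives
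$$C\le3(A_0+A_1)+\sqrt{3(A_0+A_1)B}.$$
Sum over $i$, take expectations, and apply Cauchy–Schwarz again. ∎

### 5.2 The Hard Distributions

Let $d=\lceil\ln N\rceil$, $\lambda=2s/N$ and $J=4d^3$. Let $R\ge2$ be a parameter with $R\lambda\le d^{-11}$. Define the *rungs*
$$u_j=(R\lambda)^{j/J}\qquad(0\le j\le J),$$
and the *light level* $u_{J+1}=\lambda$. Adjacent rungs have ratio at most $e^{1/(4d^2)}$.

Let $U$ equal the rung $u_j$ with probability $m_j=\lambda/(d^6u_j)$. With the remaining probability $m_*=1-O(d^{-3})$, let $U=\lambda$. Put $\epsilon=4d^4\lambda^2$, and note that $2\epsilon\le m_j/2$ for every $j$.

**Claim 5.2.** *There is a random variable $U'$, coupled with $U$, such that:*

- *given $U=\lambda$, the variable $U'$ is uniform on $\{0,2\lambda\}$;*
- *given that $U$ is the rung $u_j$, the variable $U'$ is $u_j$ or an adjacent rung, and $\Pr[U=u_j,\ U'\ne u_j]\le2\epsilon$;*
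- *$\mathbb Ef(U')=\mathbb Ef(U)$ for every polynomial $f$ of degree at most $d$.*

*Proof.* For such $f$, Markov's inequality for polynomials gives $\|f'\|\le2d^2\|f\|$ in the supremum norm on $[0,1]$. Every point of $[0,1]$ is within $1/(4d^2)$ of a rung, so $\|f\|\le2\max_{j\le J}|f(u_j)|$. The functional
$$\mathcal Lf=m_*\left(f(\lambda)-\frac{f(0)+f(2\lambda)}2\right)$$
therefore satisfies $|\mathcal Lf|\le\lambda^2\|f''\|/2\le\epsilon\max_{j\le J}|f(u_j)|$.

By the Hahn–Banach theorem, $\mathcal Lf=\sum_{j\le J}c_jf(u_j)$ for some coefficients with $\sum|c_j|\le\epsilon$. Taking $f=1$ shows that $\sum c_j=0$.

For each $j<J$, move probability $|c_0+\dots+c_j|$ between $u_j$ and $u_{j+1}$. Move it towards $u_j$ if the sum is positive, and towards $u_{j+1}$ otherwise. Each rung gives away at most $2\epsilon$, and the net gain of $u_j$ is $c_j$. These moves add $\mathcal Lf$ to the expectation of $f$, while splitting the light level subtracts $\mathcal Lf$. ∎

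Let $P_0$ be the distribution of $(X,U)$ with $X\sim\mathrm{Poi}(U)$. Let $P_1$ be the distribution of $(X',U)$ with $X'\sim\mathrm{Poi}(U')$. Write $\mathrm{acc}(P)$ for the acceptance probability of a protocol on $N$ independent pairs from $P$.

**Proposition 5.3.** *Every protocol in which Alice sends at most $a$ bits and Bob sends at most $b$ bits satisfies*
$$|\mathrm{acc}(P_1)-\mathrm{acc}(P_0)|\le O(d^{17})\left(\frac aR+\lambda^2Rb\right)+o(1).$$

We first check that this implies the lower bound.

*Proof of Theorem 1.2.* Take independent copies $(U_x,U_x')_{x\in[N]}$. Let $D_0$ and $D_1$ be the distributions proportional to $(U_x)$ and $(U_x')$.

The values $U_x$ that are rungs have expected sum $N(J+1)\lambda/d^6=O(N\lambda/d^3)$. With probability $1-o(1)$ their sum is at most $N\lambda/d^2$, and so there are at most $N/d^2$ of them. Since every $U_x\ge\lambda$, the distribution $D_0$ is then flat.

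Also with probability $1-o(1)$, a $1/2+o(1)$ fraction of the light labels have $U_x'=2\lambda$. Since $U_x'\le2U_x$ always, both vectors then have sum $(1+o(1))N\lambda=(2+o(1))s$. Every nonzero $U_x'$ is at least $2\lambda$, so $D_1$ is sparse.

Alice interprets her input as the multiplicities of the labels in a sample. She rejects if they sum to less than $s$, which has probability $o(1)$. Otherwise she orders the sample at random, runs the verifier on its first $s$ elements, and announces the verdict with one extra bit. Bob runs the honest prover for $D_0$.

Under $P_0$, this is an honest execution on $D_0$. Under $P_1$, conditional on both vectors, the verifier receives independent samples from $D_1$ and faces one particular cheating prover. Hence $\mathrm{acc}(P_0)-\mathrm{acc}(P_1)\ge1/4-o(1)$.

Take $R=C_0d^{17}a$ for a large constant $C_0$. If $R\lambda>d^{-11}$, then $a=\Omega(d^{-28}N/s)$ and we are done. Otherwise Proposition 5.3 applies, and its first term contributes at most $1/10$. Its second term must then be $\Omega(1)$, which gives $ab=\Omega(d^{-34}N^2/s^2)$. ∎

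**Remark 5.4.** The cheating prover only runs the honest strategy on a different distribution. As in [Her26], the bound therefore also holds for arguments with a $\mathrm{poly}(N)$-time honest prover that are sound against nonuniform $\mathrm{poly}(N)$-time provers.

### 5.3 Proving Proposition 5.3

Let $\Delta=P_1-P_0$ and $P_t=P_0+t\Delta$. With $\nabla$ defined relative to $P_t$, the product rule gives
$$\frac{d}{dt}\mathrm{acc}(P_t)=\sum_{k\ge0}\ \sum_{i=0}^{J+1}\nabla(k,u_i)\,\Delta(k,u_i).\tag{4}$$
We bound this for each $t\in[0,1]$.

**Removing the marginals.** Bob's marginal is the same under $P_0$ and $P_1$. For Alice's marginal, let $k\le d$. On $[0,1]$, the function $e^{-u}u^k/k!$ is within $1/(k!\,(d+1-k)!)$ of a polynomial of degree $d$. Counts above $d$ have probability at most $1/(d+1)!$. By Claim 5.2, her two marginals are at distance $O(2^d/d!)=N^{-\omega(1)}$.

Since $0\le\nabla\le N$, we change (4) by only $o(1)$ if we replace $\nabla(k,u_i)$ with
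$$\nabla(k,u_i)-\nabla(0,u_i)-\nabla(k,u_0)+\nabla(0,u_0)$$
and then discard the terms with $k>d$. This expression telescopes to $\sum_{j<i}\square_j(k)$. Here $\square_j(k)$ is the quantity in Lemma 5.1 for $(x_0,x_1)=(0,k)$ and $(z_0,z_1)=(u_j,u_{j+1})$. So, up to $o(1)$, the derivative equals
$$\sum_{k=1}^d\sum_{j=0}^J\square_j(k)\,\Phi_j(k),\qquad\text{where }\ \Phi_j(k)=\sum_{i>j}\Delta(k,u_i).\tag{5}$$
Fix $j$ and $k$, and write $u=u_j$ and $\nu=u^k/k!$.

**Bounding $\Phi_j(k)$.** For a rung $u_i$ with $i>j$, all the Poisson means involved are at most $u$. Hence $|\Delta(k,u_i)|\le2\epsilon\nu$. For the light level,
$$|\Delta(1,\lambda)|\le\lambda(e^{-\lambda}-e^{-2\lambda})\le\lambda^2,\qquad|\Delta(k,\lambda)|\le\frac{(2\lambda)^k}{k!}\le\frac{4\lambda^2\nu}{u^2}\quad(k\ge2).$$
We have $\nu/u^2\ge1$ for $k=1$, and $\nu/u^2\le1$ for $k\ge2$. So in all cases
$$|\Phi_j(k)|\le O(d^7)\,\lambda^2\min\left\{1,\frac\nu{u^2}\right\}\le O(d^7)\,\lambda^2\,\frac{\sqrt\nu}u.\tag{6}$$

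**Bounding $\square_j(k)$.** Put $\beta=m_j/20=\lambda/(20d^6u)$ and $\alpha=\beta\nu$. At least half the probability of each rung stays in place. Thus, for every rung $u_i$ and every count $k'$,
$$P_t(k',u_i)\ge\frac{m_i}{2e}\cdot\frac{u_i^{k'}}{k'!}.$$

Suppose $j<J$. Then $m_{j+1}\ge m_j$ and $u_{j+1}^k\ge e^{-1/(4d)}u^k$, so part 2 of Lemma 5.1 applies. Together with (6), it gives
$$|\square_j(k)\Phi_j(k)|\le O(d^7)\lambda^2\left(\frac{a}{\beta u^2}+\frac{\sqrt{ab}}{\beta u}\right)=O(d^{13})\left(\frac{\lambda a}u+\lambda\sqrt{ab}\right).$$

Suppose $j=J$. Then $u=R\lambda$ and $P_t(0,\lambda)\ge1/2\ge\beta$, so part 1 applies. It gives
$$|\square_J(k)\Phi_J(k)|\le O(d^7)\lambda^2\left(\frac a{\beta u^2}+\frac b\beta\right)=O(d^{13})\left(\frac aR+\lambda^2Rb\right).$$

Finally, $\lambda/u\le1/R$ and $\lambda\sqrt{ab}\le a/R+\lambda^2Rb$. Summing the $O(d^4)$ terms of (5) and integrating over $t$ proves the proposition. ∎

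## 6 A Protocol Matching the Lower Bound

We prove Theorem 1.3. Set
$$T=\lceil\sigma^{-1}\ln^2N\rceil,\qquad h=\sigma/8,\qquad\eta=T^{-4},\qquad t=T^{11},\qquad S=sT^{12}.$$
Let $\gamma\le1$ be the least power of two that is at least $N/s^2$. Let $\tau=\gamma/b\ge1/N$.

Let $\mathcal J=\{j:\eta/N\le q_j\le1/\eta\}$. Then $|\mathcal J|\le T^2$, and (1) gives $\sum_{j\notin\mathcal J}M_j(D)\le4\eta/h$. Call $j\in\mathcal J$ *active* if $q_j\le\rho/\eta$. Since $t/\gamma\le\eta^3S^2/(2N)$, the verifier can run $\mathsf{Color}(q_j,t/\gamma)$ for every active $j$.

Fix a binary linear code of length $N$ and distance greater than $8t$ whose syndromes have $O(t\log N)$ bits, such as a BCH code. We identify a guess of colors with the indicator vector of the labels guessed red.

The honest prover forms an empirical distribution $\hat D$ from $O(N\eta^{-3}\log N)$ samples. At threshold $j$, it guesses that $x$ is red exactly when $\hat D(x)>q_j$.

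**Protocol 6.1.**

1. **V:** Run the preprocessing. Use a pairwise independent hash function to choose a set $\Gamma\subseteq[N]$ containing each label with probability $\gamma$. Send its $O(\log N)$-bit description.
2. **P:** Send the list $K=\{x\in\Gamma:\hat D(x)>\tau\}$, with the guesses for its members at every $j\in\mathcal J$. The verifier rejects a list of more than $Tb$ labels.
3. **V:** For each active $j$, run $\mathsf{Color}(q_j,t/\gamma)$ and let $Y_j$ be the set of colored labels in $\Gamma$. If $q_j<\tau$, send $Y_j\setminus K$. Reject instead if this would exceed $T^{19}N\min\{\tau,\rho\}$ labels in total.
4. **P:** For each set received, send the syndrome of the guess on that set.
5. **V:** For each set sent, find a guess on that set that has the given syndrome and at most $2t$ mistakes. Reject if there is none. When $q_j\ge\tau$, treat all of $Y_j\setminus K$ as guessed blue. Let $E_j$ be the number of mistakes on $Y_j$, with $E_j=0$ for inactive $j$. Set
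$$y_j=\frac{E_j}t+\sum_{x\in H}\min\{q_j,p_x^2/q_j\}.$$
Accept if and only if some $Q$ with $\delta_{\rm TV}(Q,\mathcal P)\le\delta_c$ satisfies $y_j\le M_j(Q)+4\eta$ for all $j\in\mathcal J$.

The resource bounds follow from the caps in Steps 2 and 3, from Claim 3.2, and from $N\tau\le2N^2/(s^2b)$. For the two-message version, take $\tau=1$ and $K=\emptyset$, and do not send $\Gamma$.

We use one concentration bound twice. Fix a guess for every label of $L$ in advance. Its number of mistakes on $Y_j$ is a sum of pairwise independent indicators. Label $x$ contributes $tq_j$ to the mean if it is guessed red, and $tp_x^2/q_j$ if it is guessed blue. If the mean is at most $2t$, Chebyshev's inequality gives
$$\Pr\big[\,|\text{mistakes}-\text{mean}|>\eta t\,\big]\le2T^{-3}.\tag{7}$$
This allows a union bound over $\mathcal J$.

### 6.1 The Protocol is Complete

By Chernoff bounds, with probability $1-o(1)$ the following holds for every $x$: either $\hat D(x)$ and $D(x)$ are within a factor $e^\eta$, or both are below $\eta/N$. Fix such a $\hat D$.

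The list $K$ has expected size at most $\gamma/\tau=b$. Unlisted labels of $\Gamma$ have $D(x)\le2\tau$. So each set sent in Step 3 has expected size at most
$$tNq_j+\frac t{q_j}\min\{2\tau,\rho\}\le\frac{3tN}\eta\min\{\tau,\rho\}.$$
By Markov's inequality, both caps are respected with probability $1-o(1)$.

The default blue guesses in Step 5 agree with the honest ones. The honest guess for $x$ contributes at most $te^{2\eta}\min\{q_j,D(x)^2/q_j\}$ to the expected number of mistakes. By (7), with probability $1-o(1)$ the honest guess makes at most $2t$ mistakes at every threshold, so the verifier decodes it correctly. On the same event,
$$y_j\le e^{2\eta}M_j(D)+\eta\le M_j(D)+4\eta\qquad\text{for all }j\in\mathcal J.$$
The verifier therefore accepts, with $Q=D$.

### 6.2 The Protocol is Sound

The *optimal guess* at threshold $j$ says red exactly when $p_x>q_j$. Let $E_j^*$ be its number of mistakes on $Y_j$. Its mean is $t\mu_j$, where
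$$\mu_j=\sum_{x\in L}\min\{q_j,p_x^2/q_j\}\le1.$$

We first show that a syndrome commits the prover to one guess. On each set sent, at most one guess has the given syndrome and lies within distance $4t$ of the optimal guess. Call it the *committed guess*, using the optimal guess if there is none. Extend it to $Y_j$ by the listed guesses. When no set is sent, the committed guess consists of the listed and default guesses.

By (7), all $E_j^*\le2t$ with probability $1-o(1)$. In that case, any guess the verifier finds in Step 5 is within $4t$ of the optimal one, and so it is the committed guess.

Now condition on $\Gamma$, the sets $Y_j$ and the prover's randomness. This fixes the committed guesses, while the colors remain independent with means (2). On each label, the committed guess is wrong with probability at least that of the optimal guess. Its number of mistakes therefore stochastically dominates $E_j^*$.

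By (7), except with probability $o(1)$, either the verifier rejects or $E_j/t\ge\mu_j-\eta$ for all active $j$. The same inequality holds for inactive $j$, because there $\mu_j\le\rho/q_j\le\eta$. Adding the contribution of $H$ gives
$$y_j\ge e^{-2\eta}M_j(D)-\eta\ge M_j(D)-3\eta.$$

If the verifier accepts with $Q$, then $M_j(D)-M_j(Q)\le7\eta$ for all $j\in\mathcal J$. By Claim 3.1, the distance from $D$ to some relabeling of $Q$ is at most
$$2h+7\eta T^2+4\eta/h<\sigma.$$
Since $\mathcal P$ is label-invariant, $\delta_{\rm TV}(D,\mathcal P)<\delta_c+\sigma=\delta_f$. This proves soundness and completes the proof of Theorem 1.3. ∎
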